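# Nearly Parametric Estimation of the Baseline Hazard in the Nonparametric Cox Model with Diffusion Covariates

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The Cox model with an unknown regression function of $d$ time dependent covariates is studied. The covariates follow a nondegenerate diffusion on the torus and are observed continuously while the individual is at risk. The regression function, and the dependence of censoring on the current covariate, are only bounded and measurable. It is shown that the baseline cumulative hazard and a treatment hazard ratio can be estimated at the rate $n^{-1/2}(\log n)^{3d+1}$, in every dimension. The conditions are that the intensities are smooth in time, the risk set density is bounded above and below, the diffusion matrix is twice differentiable, and the drift is known or smooth. The estimator weights each failure by iterated stochastic integrals along the individual's own covariate path. Some logarithmic loss is unavoidable: for $d\ge 9$ the minimax rate for the baseline is no faster than $(\log n/n)^{1/2}$, even with Brownian covariates.

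*AMS subject classifications.* Primary 62G05, 62N02; Secondary 62C20, 60H30.

*Key words and phrases.* Counting Process, Baseline Hazard, Diffusion, Curse of Dimensionality, Rates of Convergence.

*Running Head:* The Cox Model with Diffusion Covariates

## 1. Introduction

In the nonparametric form of the Cox model [5], an individual with covariate process $X$ fails with intensity

$$\alpha(t,X(t))=\lambda_0(t)\exp\{\theta_0(X(t))\},\qquad 0\le t\le 1. \tag{1.1}$$

O'Sullivan[16,17] obtained rates for the penalized partial likelihood estimator of $\theta_0$. The report [16] assumes more than $3d/2$ derivatives, and it leaves open the behavior of a Breslow[4] type estimator of $\Lambda_0(t)=\int_0^t\lambda_0$. The present paper asks how well $\Lambda_0$ can be estimated, and how much has to be known about $\theta_0$ for this purpose.

The difficulty is selection. Individuals at high risk leave first, so the hazard appears to fall. Variation of $\theta_0$ on scales too fine for the sample to resolve acts as an unobserved frailty, and is confounded with the shape of $\lambda_0$; compare Elbers and Ridder[6].

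Existing theory avoids this by assuming that the covariate effect is smooth or has special structure. Root-$n$ estimators of a parametric baseline are given by Nielsen, Linton and Bickel[15] and van den Berg et al.[22]. For regression coefficients see Huang[11] and Zhong, Mueller and Wang[24]. Linton, Nielsen and van de Geer[13] treat nonparametric components by marginal integration. Recent work on $\theta_0$ itself includes Underwood et al.[21] and Ghosal, Meng and Li[10].

In related regression problems such assumptions are known to be necessary. Without them there is no uniformly consistent estimator (Robins and Ritov[19]). The root-$n$ rate requires the smoothness exponents of the outcome model and the selection mechanism to add up to $d/2$ (Robins et al.[18,20]; Liu et al.[14]).

Here the covariates follow a diffusion, as in the aging models of Woodbury and Manton[23]. If $\theta_0$ is merely bounded, the density of the risk set has in general no more than two derivatives. The theory just quoted then suggests the rate $n^{-4/(4+d)}$ for $d>4$. The main result shows that the rate is in fact $n^{-1/2}$, up to a power of $\log n$, in every dimension. It requires smoothness in time and regular covariate dynamics, but no smoothness in $x$ of either the failure or the censoring intensity.

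The reason is that an individual's recent path carries information about the selection that he has survived. This information can be extracted by stochastic integration, without estimating $\theta_0$. That a stochastic integral used as a weight differentiates a density is a familiar fact, see Bismut[3] and Fournié et al.[8]. Repeated correction on fresh subsamples is in the spirit of the higher order estimators of [14,18]. The new step is a weight that cancels the unknown fine structure of the risk set at all scales at once, and multiplies the variance by only $O(\log n)$.

The assumptions, the estimator and the main results are in §2. The effect of the weights is computed in §3. Bias and variability are bounded in §4, and the lower bound is proved in §5.

## 2. Basic Definitions and the Main Asymptotic Results

### 2.1. Counting Process Formulation

The framework is that of Andersen and Gill[1]. Covariates take values in the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with increments read in $\mathbb R^d$. An individual is at risk until an exit time $\tau$, and $Y(t)=1\{t\le\tau\}$. The exit is either a failure or a censoring. The failure process $N$ has intensity $Y(t)\alpha(t,X(t))$, and the censoring process has intensity $Y(t)c(t,X(t))$. Put $V=\alpha+c$. Up to time $\tau$,

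$$dX=b(X)\,dt+dM,\qquad d\langle M\rangle=a(X)\,dt, \tag{2.1}$$

where $M$ is a continuous martingale. The data are $n$ independent copies of $(N,Y,X)$, observed on $[0,\tau\wedge1]$. Fix a constant $K$ and let $m=3d+1$.

**Assumption A. (Measurement Model)**

*(i) The matrix $a$ has eigenvalues in $[1/K,K]$, and its $C^2$ norm is at most $K$.*

*(ii) The drift satisfies $|b|\le K$. Either it is known, or its derivatives up to order $d(d+1)$ are bounded by $K$.*

*(iii) For each $t\in[0,1]$ the measure $\Pr\{Y(t)=1,\ X(t)\in dx\}$ has a density $q(t,x)$, and $1/K\le q\le K$.*

By Aronson's bounds [2], (iii) holds with a larger constant as soon as it holds at $t=0$.

**Assumption B. (Parameter Space)**

*The functions $\alpha$ and $c$ are nonnegative and measurable. For each $x$ they have $m$ continuous derivatives in $t$, and the derivatives of orders $0,\dots,m$ are bounded by $K$.*

Let $\mathcal P$ be the class of laws satisfying A and B. A *Cox model* in $\mathcal P$ is one where (1.1) holds and $\alpha\ge1/K$. It is normalized by $\int e^{\theta_0}dx=1$, so that $\Lambda_0(t)=\int_0^t\!\int\alpha$. The ratios $\Lambda_0(t)/\Lambda_0(1)$ do not depend on this convention.

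**Asymptotic Notation.** The relation $f\lesssim g$ means $f\le Cg$ for all large $n$, where $C$ depends only on $d$, $K$ and the fixed kernels used below. All $O_p$ statements are uniform over $\mathcal P$.

### 2.2. Definition of the Estimator

A *weight* is a predictable process $W$ computed from the individual's path and from independent auxiliary data. Its *density* $u_W$ is defined by

$$E[Y(t)W(t)\phi(X(t))]=\int u_W(t,x)\phi(x)\,dx$$

for bounded $\phi$, with the auxiliary data held fixed. For bounded $\psi$,

$$E\int\psi(t,X(t))W(t)\,dN(t)=\iint\psi\,\alpha\,u_W. \tag{2.2}$$

The aim is therefore to make $u_W$ nearly equal to one. Set

$$\delta=n^{-1/(6d+4)},\qquad h=\delta^3,\qquad z_0=\delta^{-3},\qquad z_k=n^{8k}\quad(1\le k\le m).$$

Note that $\delta^{m+1}=n^{-1/2}$. Let $\chi(t)=\chi_0(t/\delta)$, where $\chi_0$ is smooth, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Let $\pi_h$ be a smooth, symmetric, compactly supported probability kernel on $\mathbb T$ with bandwidth $h$, and let $\Pi$ be convolution with $\pi_h$. Split the sample into $m+3$ groups $I_{-1},I_0,\dots,I_{m+1}$ of nearly equal size. Write $\operatorname{ave}_k$ for an average over $i\in I_k$.

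*Step 1. Preliminary estimates.* If $b$ is known, put $\hat b=b$. Otherwise minimize

$$\operatorname{ave}_{-1}\int Y_i\{|g(X_i)|^2dt-2g(X_i)\cdot dX_i\}$$

over vectors $g$ of trigonometric polynomials of degree at most $n^{1/(d(2d+3))}$ in each variable. Obtain $\hat b$ by projecting the values of the minimizer onto the ball of radius $K$. Put $d\hat M=dX-\hat b(X)\,dt$. With a smooth probability density $\kappa$ supported in $(0,1)$, define for $t\ge\delta$

$$\hat q(t,x)=\operatorname{ave}_0\int\delta^{-2}\kappa\Big(\frac{t-s}{\delta^2}\Big)Y_i(s)\,\pi_h(x-X_i(s))\,ds .$$

*Step 2. The path correction.* For a weight $W$ and $z>0$, solve

$$dU_z=-zU_z\,dt+W\,a(X)^{-1}d\hat M,\qquad dR_z=-zR_z\,dt+U_z\cdot d\hat M, \tag{2.3}$$

starting from zero, and put

$$T_kW=\frac12\int_{z_0}^{z_k}R_z\,dz. \tag{2.4}$$

The matrix $a(X(t))$ is read off from the quadratic variation of the path, so $a$ need not be known.

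*Step 3. Iteration.* Start with $W_0(t)=\chi(t)/\hat q(t,X(t))$. For $k=1,\dots,m$ let

$$
\begin{aligned}
W_k'&=W_{k-1}+T_kW_{k-1},\\
\hat u_k(t,x)&=\operatorname{ave}_k\,Y_i(t)W'_{k,i}(t)\,\pi_h(x-X_i(t)),\\
W_k(t)&=W_k'(t)-\frac{\hat u_k(t,X(t))-\chi(t)}{\hat q(t,X(t))}.
\end{aligned}\tag{2.5}
$$

All these weights vanish for $t\le\delta$. They are left continuous with right limits, so the stochastic integrals can be computed pathwise (Karandikar[12]). Integration by parts gives versions of $U_z$ and $R_z$ that are jointly continuous in $z$ and $t$.

*Step 4. The estimate.* The target is $\Psi=\iint\psi\alpha$, for a given measurable $\psi$ with $|\psi|\le1$. The initial interval $[0,2\delta]$ is handled by extrapolation. Let $\mathcal K(t,s)$ be the reproducing kernel of the polynomials of degree less than $m$ in $L_2[2\delta,3\delta]$, and put

$$\tilde\psi(s,x)=\psi(s,x)1\{s\ge2\delta\}+1\{2\delta\le s\le3\delta\}\int_0^{2\delta}\mathcal K(t,s)\psi(t,x)\,dt .$$

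By scaling, $|\mathcal K|\lesssim1/\delta$ on $[0,3\delta]^2$. Taylor's formula in $t$ then gives

$$\|\tilde\psi\|_\infty\lesssim1,\qquad\Big|\iint(\tilde\psi-\psi)\alpha\Big|\lesssim\delta^{m+1}=n^{-1/2}. \tag{2.6}$$

The estimator is

$$\hat\Psi=\operatorname{ave}_{m+1}\int\tilde\psi(t,X_i(t))\,W_{m,i}(t)\,dN_i(t). \tag{2.7}$$

It is set to zero if the minimizer in Step 1 is not unique or $\hat q$ is not positive. For $\psi(s,x)=1\{s\le t\}$ it has the form of Breslow's estimator, with $W_m$ in place of the reciprocal of the estimated total risk.

### 2.3. Main Asymptotic Results

**Theorem 2.1. (Rate of Convergence)** *Under Assumptions A and B, for every $d\ge1$ and uniformly over $|\psi|\le1$,*

$$\hat\Psi-\iint\psi\alpha=O_p\big(n^{-1/2}(\log n)^{3d+1}\big).$$

**Proof:** Combine (2.6), Lemma 4.1 and Theorems 4.2 and 4.3, noting that $\chi=1$ on the support of $\tilde\psi$. *Q.E.D.*

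**Corollary 2.2.** *(i) Over the Cox models in $\mathcal P$, both $\Lambda_0(t)$ and $\Lambda_0(t)/\Lambda_0(1)$ are estimable at the rate of Theorem 2.1, for each $t$.*

*(ii) Let $Z\in\{0,1\}$ be an observed treatment with $1/K\le\Pr(Z=1)\le1-1/K$. Suppose that the failure intensity is $\lambda_0(t)\exp\{\beta Z+\theta_0(X(t))\}$ and that each arm is a Cox model in $\mathcal P$. Then $\beta$ is estimable at the same rate. The initial law of $X$, its dynamics and the censoring may differ between arms.*

**Proof:** For (i) take $\psi=1\{s\le t\}$ and $\psi=1$. For (ii) take $\psi=1$ in each arm. The two targets are at least $1/K$, and their ratio is $e^\beta$. *Q.E.D.*

**Theorem 2.3. (Lower Bound)** *Let $d\ge9$ and let $K$ be sufficiently large. Let $\mathcal P_0$ consist of the Cox models in $\mathcal P$ for which $X$ is a standard Brownian motion with uniform initial law. There is an $\epsilon>0$ such that*

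$$\liminf_{n\to\infty}\ \inf_{\hat F}\ \sup_{\mathcal P_0}\ \Pr\Big\{\Big|\hat F-\frac{\Lambda_0(1/2)}{\Lambda_0(1)}\Big|\ge\epsilon\sqrt{\frac{\log n}{n}}\Big\}\ge\frac14,$$

*where the infimum is over all estimators.*

The proof is given in §5.

**Remarks.**

(i) The motion of the covariates is essential, as the argument of [19] shows. Let $X$ be uniform and constant in time, with no censoring. Let the hazard be $1$ or $3$, chosen by independent fair coins on cubes of side $n^{-3}$. With probability tending to one no two individuals share a cube. The data then cannot be distinguished from those of the model with constant $\theta_0$ and survival function $(e^{-t}+e^{-3t})/2$. The first model has a constant baseline and the second a smooth, strictly decreasing one. So no estimator of $\Lambda_0(1/2)/\Lambda_0(1)$ is uniformly consistent.

(ii) Theorem 2.1 does not use proportionality of hazards. It covers every bounded linear functional of $\alpha$, for example the integrated relative risk over an arbitrary Borel set.

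(iii) The two theorems determine the minimax rate for $\Lambda_0(1/2)/\Lambda_0(1)$ up to a power of $\log n$ when $d\ge9$. The exact power is not found, and it is not decided whether the logarithm can be removed for $d\le8$. The numbers of derivatives in A(ii) and B have not been optimized. No limit distribution is claimed.

## 3. The Weighted Risk Set Density

Throughout this section $\hat b$ is a fixed function with $|\hat b|\le K$.

### 3.1. Norms and Resolvents

Let $L=\frac12\operatorname{div}(a\nabla\,\cdot)$, and let $P_r=e^{rL}$ be its symmetric Markov semigroup. The classical Gaussian estimates (Friedman[9], Chapters 1 and 9) state that, for $r\le1$, the spatial derivatives of order $i\le2$ of the kernel of $P_r$ are bounded by $Cr^{-i/2}$ times the Brownian kernel at time $Cr$. Hence, on both $L_1(\mathbb T)$ and $L_\infty(\mathbb T)$,

$$\|P_r\|\le1,\qquad\|\nabla P_r\|+\|P_r\operatorname{div}\|\lesssim r^{-1/2},\qquad\|LP_r\|\lesssim r^{-1}. \tag{3.1}$$

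For $r>1$ these norms are $O(1)$, by the semigroup property. The identity

$$\partial_iP_r-P_r\partial_i=\frac12\int_0^rP_{r-s}\operatorname{div}\big((\partial_ia)\nabla P_s\,\cdot\big)\,ds$$

and (3.1) show that this commutator has norm $O(1)$ for $r\le1$.

For $0\le j\le m$, let $\mathbb B_j$ be the space of functions on $(-\infty,1]\times\mathbb T$ that vanish for $t\le\delta$ and have $j$ integrable weak derivatives in $t$. Put

$$\|u\|_j=\sum_{i\le j}\delta^{2i}\|\partial_t^iu\|_{L_1},\qquad[u]_j=\sup_{y\ne0}|y|^{-1/2}\,\|u(\cdot,\cdot+y)-u\|_j .$$

Operators acting only on $x$ retain their $L_1$ bounds on $\mathbb B_j$. Delay in time is a contraction, and multiplication by $V$ is bounded by Assumption B. Define

$$Au=-\operatorname{div}(b_*u)-Vu,\qquad b_*=b-\tfrac12\operatorname{div}a,$$

$$H_zu(t)=\int_0^\infty e^{-zr}P_ru(t-r)\,dr,\qquad J_z=z(z-L)^{-1}=z\int_0^\infty e^{-zr}P_r\,dr .$$

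For $z\ge z_0$, integration of the preceding bounds gives, on each $\mathbb B_j$,

$$\|H_z\|\le z^{-1},\qquad\|H_z\partial_i\|+\|H_zA\|\lesssim z^{-1/2},\qquad\|H_z\partial_i-\partial_iH_z\|\lesssim z^{-1}. \tag{3.2}$$

For large $n$ the operator $G_z=(1-H_zA)^{-1}H_z$ is thus defined by a Neumann series, and

$$\|G_z\|\lesssim z^{-1},\qquad\|G_z\partial_i\|\lesssim z^{-1/2},\qquad\|(G_z-H_z)\partial_i\|\lesssim z^{-1}. \tag{3.3}$$

Three further bounds will be used:

$$\|\nabla J_z\|\lesssim z^{1/2},\qquad\|(1-J_z)u\|_j\lesssim z^{-1/4}[u]_j, \tag{3.4}$$

$$[H_z(v_0+\operatorname{div}v_1)]_j\lesssim z^{-1/4}(\|v_0\|_j+\|v_1\|_j). \tag{3.5}$$

The first follows from (3.1). For the second, the Gaussian bound gives $\|P_ru-u\|_j\lesssim r^{1/4}[u]_j$. For the third, apply $[v]_j^2\lesssim\|v\|_j\|\nabla v\|_j$ to $v=P_r(v_0+\operatorname{div}v_1)$. Since $\|\nabla P_r\operatorname{div}\|\lesssim r^{-1}$, this yields a factor $r^{-3/4}$, which is then integrated against $e^{-zr}$.

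### 3.2. Stochastic Integrals as Weights

**Lemma 3.1.** *Let $dU=(-zU+g_0)\,dt+g_1\cdot dM$ and $U(0)=0$, where $z\ge z_0$. Suppose that $g_0$ and $g_1$ are predictable, vanish for $t\le\delta$, and satisfy $E\int Y(g_0^2+|g_1|^2)\,dt<\infty$. Then*

$$u_U=G_z\big(u_{g_0}-\operatorname{div}u_{a(X)g_1}\big).$$

**Proof:** Fix $t$ and a smooth $\phi$, and put $\phi_s=P_{t-s}\phi$. The generator of $X$ is $L+b_*\cdot\nabla$. Apply Itô's formula to $1\{\tau>s\}e^{zs}U(s)\phi_s(X(s))$. Its drift is

$$Ye^{zs}\big\{U(b_*\cdot\nabla\phi_s-V\phi_s)+g_0\phi_s+(ag_1)\cdot\nabla\phi_s\big\},$$

and its martingale part is square integrable. Taking expectations gives

$$u_U=H_z\big(Au_U+u_{g_0}-\operatorname{div}u_{a(X)g_1}\big).$$

This equation has only one solution in $\mathbb B_0$, by (3.2). *Q.E.D.*

**Lemma 3.2.** *For $0\le i\le m$ and $0<t\le1$, the function $t^i\partial_t^iq(t,\cdot)$ is $O(1)$ in the supremum norm, and its Hölder seminorm of order $1/2$ is $O(t^{-1/4})$.*

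**Proof:** The same application of Itô's formula, with $U=1$ and $z=0$, gives $q(t)=P_tq(0)+\int_0^tP_{t-s}A_sq(s)\,ds$, where $A_s$ denotes $A$ at time $s$. Iterating,

$$q(t)=\sum_{k\ge0}t^k\int P_{t\sigma_k}A_{ts_k}\cdots P_{t\sigma_1}A_{ts_1}P_{t\sigma_0}\,q(0)\,d\sigma .$$

The integral is over the simplex $\sigma_0+\dots+\sigma_k=1$, and $s_l=\sigma_0+\dots+\sigma_{l-1}$.

Apply $(t\partial_t)^i$ term by term. With $r=t\sigma$, the operator $(t\partial_t)^iP_r$ is a combination of the $(rL)^lP_r$, $l\le i$. It therefore has the form $P_{r/3}BP_{r/3}$ with $B$ bounded, and obeys the same estimates as $P_r$. Derivatives falling on $V$ are bounded. So the $k$th term is at most

$$C^{k+1}(k+1)^i\int\prod_{l=1}^k\sigma_l^{-1/2}\,d\sigma=\frac{C^{k+1}(k+1)^i\pi^{k/2}}{\Gamma(1+k/2)},$$

which is summable. For the Hölder seminorm, the leftmost factor contributes a further $(t\sigma_k)^{-1/4}$. The exponent $-3/4$ is still integrable, and the series still converges. Finally, $t^i\partial_t^i$ is a combination of powers of $t\partial_t$. *Q.E.D.*

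The next lemma is the central one. Part (c) says that the path correction removes the intermediate frequencies of the density, whatever $V$ may be. Part (b) says that it leaves the desired density $\chi$ unchanged, apart from the error in the drift. Together they make the error after a correction proportional to the error before it.

Write $\eta=\|\hat b-b\|_{L_1}$ and $\nu(W)^2=\sup_tE[Y(t)W(t)^2]$. In $\nu$ the expectation may include the auxiliary data.

**Lemma 3.3. (The Path Correction)** *There is a linear operator $\mathcal T_k$ such that $u_{T_kW}=\mathcal T_ku_W$ for every square integrable weight vanishing on $[0,\delta]$. For $0\le j\le m$ it has the following properties.*

*(a) $\|\mathcal T_ku\|_j\lesssim(\log n)\|u\|_j$ and $[\mathcal T_ku]_j\lesssim z_k^{1/4}\|u\|_j$.*

*(b) $\|\mathcal T_k\chi\|_j\lesssim\delta^{3/2}\eta$.*

*(c) If $j<m$, then $\|\mathcal T_ku-(J_{z_0}-J_{z_k})u\|_j\lesssim\delta\|u\|_{j+1}$.*

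*(d) $\nu(T_kW)^2\lesssim(\log n)\,\nu(W)^2$.*

**Proof:** Put $\Delta=b-\hat b$, so that $d\hat M=dM+\Delta(X)\,dt$. Let $u=u_W$. By Lemma 3.1, the densities of $U_z$ and $R_z$ are

$$v_z=G_z(-\nabla u+a^{-1}\Delta\,u),\qquad w_z=G_z\big(\Delta\cdot v_z-\operatorname{div}(av_z)\big). \tag{3.6}$$

Define $\mathcal T_ku=\frac12\int_{z_0}^{z_k}w_z\,dz$.

By (3.3), $\|v_z\|_j\lesssim z^{-1/2}\|u\|_j$ and $\|w_z\|_j\lesssim z^{-1/2}\|v_z\|_j$. Also $w_z=H_z(Aw_z+\Delta\cdot v_z-\operatorname{div}(av_z))$, so (3.5) gives $[w_z]_j\lesssim z^{-3/4}\|u\|_j$. Integration over $z$ proves (a).

If $u=\chi$ then $\nabla u=0$. Hence $\|v_z\|_j\lesssim z^{-1}\eta$ and $\|w_z\|_j\lesssim z^{-3/2}\eta$. Since $z_0^{-1/2}=\delta^{3/2}$, this proves (b).

For (c), the terms of (3.6) that contain $\Delta$ contribute $O(z^{-3/2})\|u\|_j$ to $w_z$. The remaining term is $G_z\operatorname{div}(aG_z\nabla u)$. By (3.2) and (3.3), each $G_z$ can be replaced by $H_z$, and then $H_z\nabla$ by $\nabla H_z$, with errors of the same order. What is left is

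$$H_z\operatorname{div}(a\nabla H_zu)(t)=2\int_0^\infty re^{-zr}LP_r\,u(t-r)\,dr .$$

Now $\|u(\cdot-r,\cdot)-u\|_j\le r\delta^{-2}\|u\|_{j+1}$. Replacing $u(t-r)$ by $u(t)$ therefore costs $O(z^{-2}\delta^{-2})\|u\|_{j+1}$, by (3.1). Thus

$$\|w_z-2L(z-L)^{-2}u\|_j\lesssim(z^{-3/2}+z^{-2}\delta^{-2})\|u\|_{j+1}.$$

The integral of the right side over $z\ge z_0$ is $O(\delta)\|u\|_{j+1}$. Since $\int_{z_0}^{z_k}L(z-L)^{-2}dz=J_{z_0}-J_{z_k}$, part (c) follows.

For (d), let $\omega(r)=\int_{z_0}^{z_k}e^{-zr}dz\le\min(z_k,1/r)$. By the stochastic Fubini theorem, on $\{t\le\tau\}$,

$$T_kW(t)=\frac12\int_0^tY(s')\Big(\int_0^{s'}\omega(t-s)Y(s)W(s)a(X(s))^{-1}d\hat M(s)\Big)\cdot d\hat M(s').$$

For predictable $\xi$, the Itô isometry and the boundedness of $\Delta$ give $E|\int Y\xi\cdot d\hat M|^2\lesssim\int E[Y|\xi|^2]\,ds$. Using this twice,

$$\nu(T_kW)^2\lesssim\nu(W)^2\int_0^1r\,\omega(r)^2dr\lesssim\nu(W)^2\log z_k .\qquad Q.E.D.$$

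## 4. Rates of Convergence for the Weighted Estimator

**Lemma 4.1. (Preliminary Estimates)**

*(a) $\delta^{3/2}\eta=O_p(n^{-1/2})$.*

*(b) With probability tending to one, the following holds on $[\delta,1]\times\mathbb T$. For $0\le i\le m$, the function $(\delta^2\partial_t)^i(q/\hat q-1)$ is $O(\delta)$ in the supremum norm, and its Hölder seminorm of order $1/2$ in $x$ is $O(n)$.*

**Proof:** (a) Only an unknown drift needs attention. The space of polynomials has dimension $D\asymp n^{1/(2d+3)}$. By Jackson's theorem it approximates $b$ uniformly to within $O(\eta_n)$, where $\eta_n=n^{-(d+1)/(2d+3)}$.

In the trigonometric basis, the expected Gram matrix has eigenvalues in $[1/K,K]$. The empirical Gram matrix differs from it by $O_p(Dn^{-1/2})=o_p(1)$ in Frobenius norm. The martingale term in the normal equations has squared norm $O_p(D/n)=O_p(\eta_n^2)$. The approximation error contributes $O_p(\eta_n)$, because least squares is a projection in the empirical norm. Projecting the values onto the ball of radius $K$ does not increase the error. So $\eta=O_p(\eta_n)$, and

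$$\delta^{3/2}\eta_n=n^{-1/2}\,n^{1/(4d+6)-3/(12d+8)}\le n^{-1/2}.$$

(b) By Lemma 3.2, $|E\hat q-q|\lesssim\delta+h^{1/2}\delta^{-1/4}\lesssim\delta$. For $i\ge1$, both $(\delta^2\partial_t)^iq$ and $(\delta^2\partial_t)^iE\hat q$ are $O(\delta)$.

The summands of $(\delta^2\partial_t)^i\hat q$ are $O(h^{-d})$, and their Lipschitz constants are polynomial in $n$. Hoeffding's inequality on a grid bounds the deviation from the mean, uniformly, by

$$Ch^{-d}(\log n/n)^{1/2}=C\delta^2(\log n)^{1/2}$$

with probability tending to one. The spatial gradients of the summands are $O(h^{-d-1})=O(n)$. The product rule, A(iii) and Lemma 3.2 complete the proof. *Q.E.D.*

In the rest of this section, condition on the groups $I_{-1}$ and $I_0$, and suppose that the event in (b) occurs. Write $u_k$ and $u_k'$ for the densities of $W_k$ and $W_k'$. From (2.5),

$$u_k'=(1+\mathcal T_k)u_{k-1},\qquad u_k=u_k'-\frac q{\hat q}\,(\Pi u_k'-\chi+\zeta_k), \tag{4.1}$$

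where $\zeta_k=\hat u_k-\Pi u_k'$ has mean zero given the earlier groups.

**Theorem 4.2. (Bias)** *$\ \|Eu_m-\chi\|_{L_1}\lesssim n^{-1/2}+\delta^{3/2}\eta$.*

**Proof:** Let $e_k=Eu_k-\chi$ and $e_k'=Eu_k'-\chi$. The recursion (4.1) is affine and $\Pi\chi=\chi$, so

$$e_k'=e_{k-1}+\mathcal T_ke_{k-1}+\mathcal T_k\chi,\qquad e_k=(1-\Pi)e_k'+(1-q/\hat q)\,\Pi e_k'. \tag{4.2}$$

It will be shown by induction that

$$\|e_k\|_{m-k}\lesssim\delta^{k+1}+\delta^{3/2}\eta,\qquad[e_k]_{m-k}\lesssim n^{2k+1}. \tag{4.3}$$

For $k=0$ this follows from Lemma 4.1(b), because $e_0=\chi\,(q/\hat q-1)$.

Suppose that it holds for $k-1$, and put $j=m-k$. By Lemma 3.3(b) and (c),

$$e_k'=J_{z_0}e_{k-1}+(1-J_{z_k})e_{k-1}+r_k,\qquad\|r_k\|_j\lesssim\delta\|e_{k-1}\|_{j+1}+\delta^{3/2}\eta .$$

By (3.4), the second term has norm $O(n^{-2k}n^{2k-1})=O(n^{-1})$. The first term is smooth, and

$$\|(1-\Pi)J_{z_0}e_{k-1}\|_j\lesssim hz_0^{1/2}\|e_{k-1}\|_j=\delta^{3/2}\|e_{k-1}\|_j .$$

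Multiplication by $1-q/\hat q$ has norm $O(\delta)$ on $\mathbb B_j$. Substituting in (4.2),

$$\|e_k\|_j\lesssim\delta\|e_{k-1}\|_{j+1}+\delta^{3/2}\eta+n^{-1}.$$

This gives the first part of (4.3), since $n^{-1}\le\delta^{m+1}$.

For the second part, $\eta\le2K$ implies $\|e_{k-1}\|_j+\|e_k'\|_j\lesssim1$. Lemma 3.3(a) gives $[e_k']_j\lesssim n^{2k-1}+z_k^{1/4}\lesssim n^{2k}$. Lemma 4.1(b) then gives $[e_k]_j\lesssim[e_k']_j+n\|e_k'\|_j\lesssim n^{2k+1}$.

The theorem is the case $k=m$. *Q.E.D.*

**Theorem 4.3. (Variability)** *$\ E\hat\Psi=\iint\tilde\psi\,\alpha\,Eu_m$ and $\operatorname{Var}\hat\Psi\lesssim n^{-1}(\log n)^{2m}$.*

**Proof:** The mean is given by (2.2). For any weight, the Cauchy–Schwarz inequality and $q\le K$ give

$$E\|u_W(t)\|_{L_2}^2\le K\nu(W)^2 .$$

Therefore

$$E\|\hat u_k(t)\|_{L_2}^2\lesssim(1+h^{-d}/n)\,\nu(W_k')^2\lesssim\nu(W_k')^2,$$

and so $\nu(W_k)^2\lesssim1+\nu(W_k')^2$. With Lemma 3.3(d), this shows that $\nu(W_k)^2$ and $\nu(W_k')^2$ are $O((\log n)^k)$.

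The process $N$ jumps at most once, and its intensity is bounded. The variance of $\hat\Psi$ given $I_1,\dots,I_m$ thus has expectation $O(\nu(W_m)^2/n)$.

It remains to bound the variance of the conditional mean $\iint\tilde\psi\alpha u_m$. By (4.1),

$$u_m-Eu_m=-\sum_{k=1}^m\mathcal L_m\cdots\mathcal L_{k+1}\Big(\frac q{\hat q}\,\zeta_k\Big),\qquad\mathcal L_k=\Big(1-\frac q{\hat q}\,\Pi\Big)(1+\mathcal T_k).$$

Each $\mathcal L_k$ is nonrandom and has norm $O(\log n)$ on $\mathbb B_0$, which is an $L_1$ space. By duality,

$$\iint\tilde\psi\alpha\,(u_m-Eu_m)=\sum_k\iint\phi_k\zeta_k$$

for nonrandom functions with $\|\phi_k\|_\infty\lesssim(\log n)^{m-k}$. Given the earlier groups, the $k$th term is a centered average of independent copies of $\int YW_k'\,(\Pi\phi_k)(t,X(t))\,dt$. The terms are therefore uncorrelated, and the $k$th has variance $O(n^{-1}(\log n)^{2(m-k)+k})$. *Q.E.D.*

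## 5. Proof of the Lower Bound

Two mixtures of models are compared, as in [20]. The regression function is given random fluctuations on about $\log n$ different scales. Each scale biases the apparent baseline in the same direction, so the biases add. The traces that the scales leave in the paths are nearly uncorrelated, so they add only in mean square.

Kac's moment formula [7] will be used in the following form. If an occupation time $O$ of a Markov process has expectation at most $\bar\mu$ from every starting point, then

$$EO^k\le k!\,\bar\mu^{\,k-1}EO .$$

For Brownian motion in $\mathbb R^d$ and a Borel set $S$, one can take $\bar\mu\lesssim|S|^{2/d}$. On $\mathbb T$, for a cube of side $\rho$ and the time interval $[0,1]$, one can take $\bar\mu\lesssim\rho^2$.

### 5.1. The Two Mixtures

Since $d\ge9$, there are constants with $2/d<\gamma_1<\gamma_2<1/4$. Let $j$ range over the integers for which $\rho_j=2^{-j}$ lies in $[n^{-\gamma_2},n^{-\gamma_1}]$. Their number $\ell$ is of order $\log n$. Write $Q_j(x)$ for the dyadic cube of side $\rho_j$ containing $x$.

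Let $x$ be uniform on $[0,1)^d$ and let $B$ be an independent Brownian motion in $\mathbb R^d$. Put

$$Z_j^\circ=\rho_j^{-2}\int_0^\infty1\{x+B_r\in Q_j(x)\}\,dr .$$

By scaling, $\mu=EZ_j^\circ$ is a positive constant that does not depend on $j$.

**Lemma 5.1.** *$\ \operatorname{Var}(\sum_jZ_j^\circ)\lesssim\ell$.*

**Proof:** The second moments of the $Z_j^\circ$ are bounded, by Kac's formula. Let $j<l$, put $r_*=\rho_j\rho_l$, and let $\tilde x$ be the lower corner of $Q_l(x)$.

By Minkowski's inequality, the part of $Z_l^\circ$ coming from $r>r_*$ has $L_2$ norm at most

$$C\rho_l^{-2}\int_{r_*}^\infty(\rho_l^2/r)^{d/4}dr\lesssim\rho_l/\rho_j .$$

The other part depends only on $x-\tilde x$ and on $B$ up to time $r_*$. It is therefore independent of

$$\tilde Z_j=\rho_j^{-2}\int_0^\infty1\{\tilde x+B_{r_*+r}-B_{r_*}\in Q_j(\tilde x)\}\,dr .$$

Let $y=x-\tilde x+B_{r_*}$ and $Q=Q_j(x)=Q_j(\tilde x)$. Then $|Z_j^\circ-\tilde Z_j|$ is at most $\rho_l/\rho_j$, plus $\rho_j^{-2}$ times the time spent by $\tilde x+B_{r_*+r}-B_{r_*}$ in the symmetric difference of $Q$ and $Q-y$. This set has volume $O(|y|\rho_j^{d-1})$, and $E|y|^2\lesssim r_*$. Kac's formula gives $\|Z_j^\circ-\tilde Z_j\|_2\lesssim(\rho_l/\rho_j)^{1/d}$.

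Hence $|\operatorname{Cov}(Z_j^\circ,Z_l^\circ)|\lesssim2^{-(l-j)/d}$, which is summable in $l-j$. *Q.E.D.*

For a small constant $c_0>0$ put

$$w=c_0(n\ell)^{-1/2},\qquad\vartheta=\mu\ell w,\qquad v_j=2\ell w\rho_j^{-2}.$$

Attach an independent fair sign $\sigma_Q$ to every dyadic cube of the chosen sizes. The two families of models are

$$\alpha_\pm(t,x)=(1\pm\vartheta t)\Big(1+\frac1{2\ell}\sum_j\sigma_{Q_j(x)}\Big),\qquad V_\pm(t,x)=4\pm t\sum_jv_j\sigma_{Q_j(x)}, \tag{5.1}$$

with $c_\pm=V_\pm-\alpha_\pm$.

Because $\gamma_2<1/4$, the sum of the $v_j$ tends to zero. So for large $n$ one has $3\le V_\pm\le5$, $c_\pm>0$ and $e^{-5}\le q\le1$. The intensities are linear in $t$. All these models therefore belong to $\mathcal P_0$. Whatever the signs,

$$\Lambda_0(1/2)/\Lambda_0(1)=\tfrac12\mp\vartheta/8+O(\vartheta^2),\qquad\vartheta\asymp c_0(\log n/n)^{1/2}. \tag{5.2}$$

It suffices to show that the two mixtures are within total variation distance $1/2$. The sum of the two error probabilities of any test between them is then at least $1/2$.

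### 5.2. Comparison of the Likelihoods

Call the paths and exit times the *unlabelled data*. The *label* of an exit says whether it is a failure or a censoring. The law of the unlabelled data depends only on $V$. It is the same under the two mixtures, by the symmetry $\sigma\to-\sigma$.

Given the signs, the unlabelled data of one individual have a bounded density with respect to a *reference law*. Under this law $X$ is a stationary Brownian motion and $\tau$ is an independent exponential time of rate $4$.

Let $\mathcal E$ be the event that no two exit points lie in a common cube of the chosen sizes. Then $\Pr(\mathcal E^c)\lesssim n^{2-d\gamma_1}\to0$.

For a cube $Q$ of side $\rho_j$, put

$$S_Q=v_j\sum_i\int_0^1t\,Y_i(t)1\{X_i(t)\in Q\}\,dt .$$

The likelihood is proportional to $\exp(\mp\sum_Q\sigma_QS_Q)$, multiplied by one factor $\alpha_\pm$ or $c_\pm$ for each exit. Each factor is affine in the signs. On $\mathcal E$, different factors involve different signs. Averaging over $\sigma$ therefore produces $\prod_Q\cosh S_Q$, and replaces each $\sigma_Q$ in the exit factors by $\mp\tanh S_Q$.

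For an individual with $\tau_i\le1$, write $S_{ij}=S_{Q_j(X_i(\tau_i))}$ and $s_i=(2\ell)^{-1}\sum_j\tanh S_{ij}$. On $\mathcal E$, given the unlabelled data, the labels are independent with failure probabilities

$$\frac{(1\pm\vartheta\tau_i)(1\mp s_i)}{4-\tau_i\sum_jv_j\tanh S_{ij}} .$$

These are bounded away from zero and one. They differ by $O(|D_i|)$, where

$$D_i=(s_i-\vartheta\tau_i)1\{\tau_i\le1\}.$$

By Pinsker's inequality, the total variation distance between the mixtures is at most

$$o(1)+C\,(nED_1^2)^{1/2}. \tag{5.3}$$

### 5.3. Estimation of $D_1$

The quantity $ED_1^2$ will be bounded by nonnegative terms, each involving at most three individuals. Up to a constant factor, these can be evaluated under the reference law. Split $S_{1j}=2\ell wZ_j+S_{1j}'$, where

$$Z_j=\rho_j^{-2}\int_0^{\tau_1}t\,1\{X_1(t)\in Q_j(X_1(\tau_1))\}\,dt$$

and $S_{1j}'$ is the contribution of the other individuals. The function $\tanh$ is Lipschitz, and $|\tanh s-s|\le s^2$. So on $\{\tau_1\le1\}$,

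$$|D_1|\le w\Big|\sum_j(Z_j-\mu\tau_1)\Big|+2\ell w^2\sum_jZ_j^2+\frac1{2\ell}\sum_jS_{1j}'. \tag{5.4}$$

*The third term.* The time that another individual spends in a given cube of side $\rho_j$ has mean $O(\rho_j^d)$ and second moment $O(\rho_j^{d+2})$. Hence

$$E(S_{1j}')^2\lesssim\ell^2w^2\{n\rho_j^{d-2}+(n\rho_j^{d-2})^2\}.$$

Since $n\rho_j^{d-2}\le n^{-1+4/d}$, this term has second moment $o(1/n)$.

*The second term.* Given $\tau_1=t\le1$, the reversed path $X_1(t-r)$ is distributed as $x+B_r$ modulo $\mathbb Z^d$. Kac's formula gives $EZ_j^4\lesssim1$. This term therefore has second moment $O((\ell w)^4)=o(1/n)$.

*The first term.* In the same representation, $Z_j$ differs from $tZ_j^\circ$ in two ways. Its integrand carries the factor $(t-r)_+$ in place of $t$, and it counts visits to integer translates of the cube. By Minkowski's inequality,

$$\|Z_j-tZ_j^\circ\|_2\lesssim\rho_j^{-2}\int_0^\infty r\min\{1,(\rho_j^2/r)^{d/4}\}\,dr+\rho_j^{d/2-2}\lesssim\rho_j^2,$$

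because $d\ge9$. By Lemma 5.1 the first term has second moment $O(w^2\ell)=O(c_0^2/n)$.

Thus $nED_1^2\lesssim c_0^2+o(1)$. For $c_0$ sufficiently small, (5.3) is at most $1/2$ for all large $n$. Together with (5.2), this proves Theorem 2.3. *Q.E.D.*
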